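# Learning Causal Graphs with Latent Variables by Random Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kocaoglu, Shanmugam and Bareinboim showed that $\mathcal O(d\log^2 n+d^2\log n)$ interventions suffice to learn a causal graph on $n$ observed variables, including its latent variables, when the observable graph has degree $d$. We give a short, self-contained proof. Each question about the graph is settled by experiments that leave one or two variables free and control their parents. A union bound shows that a few random interventions contain all the experiments needed. Under the same assumptions, the proof gives better bounds: $\mathcal O(d\log n)$ interventions for the observable graph and $\mathcal O(d^2\log n)$ in total. Here $d$ need only bound the in-degree, and all interventions can be chosen in advance.

## 1 Introduction

Two measured quantities may be dependent because one affects the other, because something unmeasured affects both, or for both reasons. Passive observation cannot in general separate these explanations [9]. Experiments can, but they are expensive, so one wants each experiment to answer many questions.

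Kocaoglu, Shanmugam and Bareinboim [7] proved that $\mathcal O(d\log^2 n+d^2\log n)$ interventions recover the whole causal graph with high probability. Their proof has four parts. Separating systems give the ancestral relations. Transitive reductions of random post-interventional graphs give the edges. A cover by independent sets locates the latents between non-adjacent variables, and a strong edge coloring locates the rest.

Later work has largely kept this architecture. Elahi et al. [5] give a finite-sample version of the transitive reduction algorithm, and observe that one do-see test handles both adjacent and non-adjacent pairs. Xu and Zhang [12] develop a four-stage method for graphs with cycles. Two papers are closer to our approach. Addanki et al. [2] prune the ancestral graph by testing its edges under random interventions. They use $\mathcal O(n\tau\log n+n\log n)$ interventions, where $\tau$ counts certain colliders. Acharya et al. [1] use random *covering interventions*, which leave a small set free and fix its parents, to test and learn the distributions of models with small confounded components.

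We show that this covering idea, applied only to single variables and pairs, replaces all four parts of the original proof. We obtain the following:

- The observable graph can be learned with $\mathcal O(d\log n)$ random interventions (Theorem 1).
- The observable graph and all the latents can be learned with $\mathcal O(d^2\log n)$ random interventions (Theorem 2). This implies the main theorem of [7].

The ingredients have earlier sources. Lemma 1 is the standard random covering calculation, as in [1, 3, 7]. Algorithm 1 adapts the elimination decoder of group testing [4, 6]. The functions $Q_A$ in Section 5 and their factorization are due to Tian and Pearl [11], the do-see test comes from [7], and Lemma 5 uses the polynomial argument of Meek [8]. Our contribution is to combine them into a direct proof. We prove everything that Theorems 1 and 2 require.

### Background

We use the model of [7]. There is a set $\mathcal V$ of $n\ge2$ observed variables with finite state spaces. Each satisfies an equation
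$$V=f_V(Pa_V,U_V),$$
where $Pa_V\subseteq\mathcal V$ is its set of observed parents and $U_V$ lists its exogenous inputs. The exogenous variables are mutually independent. Each is either private to one observed variable or shared by two, in which case it is a *latent*. Two variables that share a latent are *confounded*.

The *observable graph* $D$ has an edge $X\to Y$ whenever $X\in Pa_Y$, and is acyclic. The task is to find $D$ and the confounded pairs. As in the randomized algorithm of [7], we are given a bound $d\ge1$ on the in-degree of $D$. The number of latents is unrestricted.

An *intervention* on $S\subseteq\mathcal V$ replaces the variables in $S$ by fresh, independent, uniform variables. We write $P_S$ for the resulting distribution. As in [7], the learner can test independence and compare conditional probabilities exactly in the experiments it has performed. The cost is the number of sets $S$.

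We make the two assumptions of [7]. The first is faithfulness of the post-interventional distributions. We apply it only to the unblocked paths $X\to Y$ and $X\leftarrow L\to Y$, for which it says:

**(F1)** If $X\to Y$ is an edge, $X\in S$ and $Y\notin S$, then $X$ and $Y$ are dependent under $P_S$.

**(F2)** If $X,Y\notin S$ are confounded, then they are dependent given $S$ under $P_S$.

The second excludes what [7, Section 5.3] calls the pathological cases of the do-see test:

**(N)** If $X\to Y$ is a confounded edge and $Z=(Pa_X\cup Pa_Y)\setminus\{X\}$, then
$$P_Z(y\mid x,z)\ne P_{Z\cup\{X\}}(y\mid x,z)$$
for some $x,y,z$ with $P_Z(x\mid z)>0$.

The appendix of [7] outlines why the excluded cases have measure zero. Lemma 5 gives a complete proof.

### Results and outline of the paper

The algorithm reads its random experiments in two passes:
$$\text{Random interventions}\xrightarrow{\ (a)\ }\text{Observable graph}\xrightarrow{\ (b)\ }\text{Latents}.$$

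(a) Start from all possible edges, and discard each edge that some experiment refutes (Section 4).

(b) For each pair of variables, check one product identity (Section 5).

Both passes rely on the covering lemma of Section 3. All proofs are in the Appendix.

## 2 Isolating Variables: A simple baseline

The baselines in [7] intervene on all but one or two variables. If only $Y$ is left free, the variables dependent on $Y$ are exactly its parents. If only $X$ and $Y$ are left free, any association beyond their direct effect and their controlled parents must come from a shared latent. Treating every pair in this way takes $\Theta(n^2)$ interventions.

Most of this control is unnecessary. The equation for $Y$ mentions at most $d$ observed variables. Once these are controlled, it makes no difference to $Y$ whether the others are free. Each test therefore constrains only $\mathcal O(d)$ variables, and one intervention can serve many tests.

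## 3 Choosing the Interventions

**Definition 1.** A *request* is a pair $(A,B)$ of disjoint subsets of $\mathcal V$. A set $S$ *serves* it if $A\cap S=\emptyset$ and $B\subseteq S$. A *$t$-random set* is obtained from $\mathcal V$ by omitting each variable independently with probability $1/(t+1)$.

**Lemma 1.** *Let $k,t\ge1$ and $0<\delta<1$. Fix at most $N$ requests $(A,B)$, each with $|A|\le k$ and $|B|\le kt$. Draw*
$$m=\left\lceil e^k(t+1)^k\ln(N/\delta)\right\rceil$$
*independent $t$-random sets. With probability at least $1-\delta$, every request is served by one of them.*

The sets are drawn without reference to the requests, so the requests may depend on the unknown graph.

## 4 Learning the Observable Graph

By (F1), no experiment that controls $X$ and leaves $Y$ free can hide an edge $X\to Y$. A missing edge is exposed once the parents of $Y$ are controlled as well.

**Lemma 2.** *If $X\notin Pa_Y$ and $S$ serves $(\{Y\},Pa_Y\cup\{X\})$, then $X$ and $Y$ are independent under $P_S$.*

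We do not need to know which experiment has this property, since we can try them all.

> **Algorithm 1** DiscardEdges$(d,\delta)$
>
> 1. Intervene on $m_1=\lceil e(d+2)\ln(n^2/\delta)\rceil$ independent $(d+1)$-random sets.
> 2. Let $E$ consist of all ordered pairs of distinct variables.
> 3. For each set $S$ drawn, each $X\in S$ and each $Y\notin S$, delete $(X,Y)$ from $E$ if $X$ and $Y$ are independent under $P_S$.
> 4. Return $(\mathcal V,E)$.

**Theorem 1.** *Under (F1), the output of Algorithm 1 always contains $D$, and it equals $D$ with probability at least $1-\delta$.*

## 5 Learning Latents from the Observable Graph

### 5.1 One Test for All Pairs

For $A\subseteq\mathcal V$, let $\partial A=\big(\bigcup_{V\in A}Pa_V\big)\setminus A$ be its set of outside parents. For an assignment $v$ of values to the observed variables, define
$$Q_A(v)=\Pr\big[f_V(v_{Pa_V},U_V)=v_V\text{ for every }V\in A\big].$$
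This is the probability, over the exogenous variables, that $v$ satisfies the equations of $A$. It involves only the coordinates in $A\cup\partial A$, and any experiment serving $(A,\partial A)$ measures it.

**Lemma 3.** *If $A\cap S=\emptyset$ and $\partial A\subseteq Z\subseteq S$, then $P_S(v_A\mid v_Z)=Q_A(v)$ for every $v$.*

Write $Q_X$ for $Q_{\{X\}}$ and $Q_{XY}$ for $Q_{\{X,Y\}}$. The following test applies whether or not $X$ and $Y$ are adjacent.

**Lemma 4 (Product test).** *Under (F2) and (N), distinct variables $X$ and $Y$ are confounded if and only if $Q_{XY}(v)\ne Q_X(v)Q_Y(v)$ for some $v$.*

Like the do-see test, this compares probability tables on at most $2d+2$ variables.

> **Algorithm 2** FindLatents$(D,d,\delta)$
>
> 1. Intervene on $m_2=\lceil e^2(d+1)^2\ln(n^2/\delta)\rceil$ independent $d$-random sets.
> 2. For each $A$ of size one or two, find a drawn set $S$ serving $(A,\partial A)$ and read off $Q_A(v)=P_S(v_A\mid v_{\partial A})$. If there is no such set, report failure.
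> 3. Return the pairs $\{X,Y\}$ with $Q_{XY}\ne Q_XQ_Y$.

**Theorem 2 (Main theorem).** *Assume (F1), (F2) and (N), and let $D$ have in-degree at most $d$. Run Algorithm 1, and then Algorithm 2 on its output. With probability at least $1-2\delta$, they return $D$ and exactly the confounded pairs. They use*
$$m_1+m_2=\mathcal O\big(d^2\log(n/\delta)\big)$$
*interventions, all of which can be chosen before any data are seen.*

For any fixed $c>0$, taking $\delta=n^{-c}/2$ gives success probability at least $1-n^{-c}$ with $\mathcal O(d^2\log n)$ interventions. Since in-degree is at most degree, the bound $\mathcal O(d\log^2n+d^2\log n)$ of [7] follows.

### 5.2 The Pathological Cases

No algorithm can dispense with an assumption such as (N). Consider the two-variable graph $X\to Y$ with a latent $L=(L_1,L_2)$. Suppose its components are independent, $X$ reads only $L_1$, and $Y$ reads only $X$ and $L_2$. Every experiment gives the same result as if $L_1$ and $L_2$ were private. Faithfulness does not rule this out, because the edge already makes $X$ and $Y$ dependent.

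Such models are exceptional in the usual sense.

**Lemma 5.** *Fix a causal graph, and finite state spaces of size at least two for its observed and latent variables. Parametrize its models by the distributions of the latents and the conditional probability table of each observed variable given its observed and latent parents. Then (N) fails only on a set of Lebesgue measure zero.*

Theorem 2 thus applies to every faithful model outside this null set.

### 5.3 A Deterministic Algorithm

The same argument removes the need for randomness and for a known degree bound.

**Corollary 1.** *Under (F1), (F2) and (N), a deterministic adaptive algorithm learns $D$ and the confounded pairs with $\mathcal O(d^2\log n)$ interventions, without being given $d$.*

**Remark.** The deterministic variant in [7] uses $\mathcal O(d^2\log n+l)$ interventions, where $l$ is the length of the longest directed path. Its introduction prints $\mathcal O(d\log n+l)$, but its Theorems 1, 2, 5 and 7 add up to the bound with $d^2$, which is also the form quoted in [2]. Corollary 1 improves that proved bound. We do not revisit the separate $\mathcal O(\log n+l)$ bound of [7] for the observable graph alone.

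## 6 Conclusions

A sparse causal graph with latents can be learned without first finding its ancestral relations, and without tailoring the experiments to its edges. It suffices to isolate each variable and each pair by controlling their parents, and random interventions do this. An independence test then decides each edge, and a product test decides each latent.

## References

[1] J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. In *NeurIPS*, 2018. arXiv:1805.09697.

[2] R. Addanki, S. P. Kasiviswanathan, A. McGregor, and C. Musco. Efficient intervention design for causal discovery with latents. In *ICML*, 2020. arXiv:2005.11736.

[3] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica*, 6(3):201–206, 1986.

[4] C. L. Chan, P. H. Che, S. Jaggi, and V. Saligrama. Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms. In *Allerton Conference*, 2011.

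[5] M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Partial structure discovery is sufficient for no-regret learning in causal bandits. arXiv:2411.04054, 2024.

[6] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377, 1964.

[7] M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. In *NIPS*, 2017. Full version: Technical Report R-28-L.

[8] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

[9] J. Pearl. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2009.

[10] E. Porat and A. Rothschild. Explicit non-adaptive combinatorial group testing schemes. In *ICALP*, 2008. arXiv:0712.3876.

[11] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

[12] H. Xu and C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887, 2025.

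## Appendix

### Proof of Lemma 1

Since $(1+1/t)^t\le e$, a $t$-random set serves a given request with probability
$$(t+1)^{-|A|}(1+1/t)^{-|B|}\ \ge\ (t+1)^{-k}e^{-k}=:q.$$
The probability that some request is missed by all $m$ sets is at most $N(1-q)^m\le Ne^{-qm}\le\delta$. □

### Proof of Lemma 2

Under the intervention, $X$ and the members of $Pa_Y$ are distinct fresh variables. Hence $X$ is independent of $(Pa_Y,U_Y)$. Since $Y\notin S$, we still have $Y=f_Y(Pa_Y,U_Y)$, so $X$ is independent of $Y$. □

### Proof of Theorem 1

By (F1), no edge of $D$ is deleted. For each ordered pair $(X,Y)$ of distinct variables with $X\notin Pa_Y$, form the request $(\{Y\},Pa_Y\cup\{X\})$. By Lemma 1 with $k=1$, $t=d+1$ and $N=n^2$, all these requests are served with probability at least $1-\delta$. In that case every such pair is deleted, by Lemma 2. □

### Proof of Lemma 3

Condition on $Z=v_Z$. The variables in $Z$ are fresh and uniform, so this event has positive probability and leaves the law of the exogenous variables unchanged. The members of $A$ keep their equations, and all their parents lie in $A\cup Z$. Hence $A=v_A$ holds exactly when $f_V(v_{Pa_V},U_V)=v_V$ for every $V\in A$. One direction is substitution, and the other is induction along a topological order of $A$. The probability of the latter event is $Q_A(v)$. □

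### Proof of Lemma 4

If $X$ and $Y$ are not confounded, then $U_X$ and $U_Y$ are independent, so $Q_{XY}=Q_XQ_Y$ by definition.

Now suppose that they are confounded and that $Q_{XY}=Q_XQ_Y$. By acyclicity, we may name them so that $Y\notin Pa_X$. Put $Z=\partial\{X,Y\}$. Applying Lemma 3 to $\{X,Y\}$ and to $\{X\}$ gives
$$P_Z(x,y\mid z)=P_Z(x\mid z)\,Q_Y(v) \tag{1}$$
for every $v$, where $x,y,z$ are the values that $v$ assigns to $X,Y,Z$.

- If $X\notin Pa_Y$, Lemma 3 gives $Q_Y(v)=P_Z(y\mid z)$, so (1) contradicts (F2).
- If $X\in Pa_Y$, Lemma 3 gives $Q_Y(v)=P_{Z\cup\{X\}}(y\mid x,z)$, so (1) contradicts (N). □

### Proof of Theorem 2

In the true graph, there are at most $n^2$ requests $(A,\partial A)$ with $|A|\in\{1,2\}$, and each has $|\partial A|\le2d$. By Lemma 1 with $k=2$ and $t=d$, the sets of Algorithm 2 serve them all with probability at least $1-\delta$. By Theorem 1, Algorithm 1 returns $D$ with probability at least $1-\delta$. When both events occur, Algorithm 2 obtains the correct functions $Q_A$ by Lemma 3, and returns exactly the confounded pairs by Lemma 4. Both families of sets are drawn using only $n$, $d$ and $\delta$. □

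### Proof of Lemma 5

If (N) fails at a confounded edge $X\to Y$, then
$$P_Z(x,y\mid z)=P_Z(x\mid z)\,P_{Z\cup\{X\}}(y\mid x,z)$$
for all $x,y,z$, both sides being zero when $P_Z(x\mid z)=0$. By Lemma 3, this says $Q_{XY}=Q_XQ_Y$.

Label two states of each variable $0$ and $1$, and let $v$ be the all-zero assignment. Let $p_L$ be the distribution of the latent $L$, and let $\theta_V$ be the table of $V$. Summing over assignments $\ell$ to the latents,
$$Q_A(v)=\sum_\ell\ \prod_L p_L(\ell_L)\prod_{V\in A}\theta_V(v_V\mid v_{Pa_V},\ell),$$
where $\theta_V$ reads only the latents that feed $V$. Thus $Q_{XY}(v)-Q_X(v)Q_Y(v)$ is a polynomial on the parameter space, which is a product of simplices.

This polynomial is not identically zero. If a latent shared by $X$ and $Y$ is a fair bit and both variables copy it, its value is $\frac12-\frac14$. Its zero set therefore has measure zero. Take the union over the finitely many confounded edges. □

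### Proof of Corollary 1

We may take $d$ to be the larger of $1$ and the maximum in-degree of $D$. For $t=1,2,4,\dots$, consider all requests $(\{Y\},B)$ with $1\le|B|\le t+1$. There are at most $n^{t+2}$ of them, so Lemma 1 with $k=1$ and $\delta=1/2$ shows that some family of $\mathcal O(t^2\log n)$ sets serves them all. Exhaustive search finds such a family without any experiments. Intervene on its sets and run steps 2–4 of Algorithm 1.

The output contains $D$ by (F1), and equals $D$ when $t\ge d$ by Lemma 2. Stop when the output has in-degree at most $t$. This happens exactly at the first $t\ge d$, which is less than $2d$. The costs sum to $\mathcal O(d^2\log n)$.

Now $D$ is known, and so are the requests in the proof of Theorem 2. By Lemma 1, some family of $\mathcal O(d^2\log n)$ sets serves them. Find one by search and use it in Algorithm 2. □

**Remark.** Both searches can be replaced by polynomial-time constructions. For any $r$, Porat and Rothschild [10, Theorem 1] construct in polynomial time $\mathcal O(r^2\log n)$ sets such that, whenever $|B|\le r$ and $Y\notin B$, one of them contains $Y$ and misses $B$. With $r=t+1$, their complements give the first family. For the second, build each set one variable at a time, never decreasing the conditional expected number of outstanding requests that it serves. Each set then serves at least a fraction $e^{-2}(d+1)^{-2}$ of those that remain, so $\mathcal O(d^2\log n)$ sets serve them all.
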